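# MID Property for Delay Systems: An Elementary Proof for Spectral Values of Multiplicity $n+m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns *multiplicity-induced dominancy* (MID) for scalar linear delay-differential equations with real constant coefficients and one delay. The equation has order $n$ and its delayed part has order $m$, with $1\le m\le n$. Boussaada, Mazanti, Niculescu and Benarab gave a sufficient condition for a real characteristic root of multiplicity at least $n+m$ to be rightmost. We give a short proof of their theorem, after a necessary correction of a misprint in its data. The proof uses neither a second-order equation for combinations of Kummer functions nor Whittaker-type functions. In the retarded case it reduces to the sign of one derivative and Rolle's theorem. The same argument gives an explicit necessary and sufficient condition for dominance, which we illustrate on a pendulum.

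## I. Introduction

Delays enter a feedback loop whenever measuring, computing or acting takes time. The resulting delay-differential equations (DDEs) have infinitely many characteristic roots, whereas a controller has only a few gains; see [1], [2] for background. One way to proceed is to use the gains to create a multiple real root, and then to prove that no other root lies to its right. When this is the case, one speaks of *multiplicity-induced dominancy* (MID).

Consider a single-delay equation of order $n$ whose delayed part has order $m\le n$. A real root of the largest possible multiplicity, $n+m+1$, is always dominant. This was proved in [3] for $m=n-1$ and in [4] for $m\le n$, by factoring out a Kummer function. Roots of lower multiplicity need not be dominant, and for second-order equations they were studied in [5] with the argument principle.

For arbitrary order, Boussaada, Mazanti, Niculescu and Benarab [6] showed that multiplicity $n+m$ leads to a combination $F$ of two Kummer functions. Their main result, [6, Theorem 10], derives dominance from a sign condition on a rational function $G$. Its proof obtains a second-order equation for $F$ from contiguous relations, converts it into an equation $W''+GW=0$, and applies the Green–Hille transformation [9] to $W$. This approach is developed further in [7], [8].¹

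The purpose of this note is to prove that theorem without these constructions. The idea is to read $F(z)=0$ as a *boundary condition* for a *single* Kummer function. In the retarded case, one sign inequality then shows that every root to the right of the multiple root is real, and Rolle's theorem handles the real roots. The neutral case requires in addition the familiar vertical chain of roots and one residue. As a byproduct, the hypothesis of [6], which refers to unknown roots, can be replaced by explicit inequalities that are necessary and sufficient.

The tools are classical. The sign inequality is a form of the Green–Hille identity for one Kummer function, used in [9]–[11], with the boundary term retained. Its use here parallels Lommel's argument for the zeros of Bessel functions and of their combinations with derivatives, where Rolle's theorem is also standard [12, Chapter XV]. What we believe to be new is the reduction in Proposition 2, the resulting proof, and the criterion of Theorem 8 at arbitrary order.

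Section II fixes the setting and recalls the condition of [6]. Section III contains the proofs, Section IV treats an example, and Section V concludes.

*Notations.* We write $\Re$ and $\Im$ for real and imaginary parts, $\mathbb C_-=\{z\in\mathbb C\mid \Re z<0\}$, and $b=n+m$.

¹ For [7] and [8] we rely on their abstracts and keywords. Detailed comparisons in this note are with [6].

## II. Prerequisites and Problem Formulation

Let $1\le m\le n$ and $\tau>0$. The DDE with real coefficients
$$
y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^{m}\alpha_ky^{(k)}(t-\tau)=0
$$
is called *retarded* when $m<n$ and *neutral* when $m=n$. Its characteristic function is
$$
\Delta(\lambda)=\lambda^n+\sum_{k=0}^{n-1}a_k\lambda^k+e^{-\lambda\tau}\sum_{k=0}^m\alpha_k\lambda^k. \tag{1}
$$
A real root $\lambda_0$ is *dominant* if every root $\lambda$ satisfies $\Re\lambda\le\lambda_0$.

### A. Kummer Functions

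For an integer $a\ge1$, let
$$
u_a(z)=\frac1{(m-1)!}\int_0^1s^{a-1}(1-s)^{n-1}e^{sz}\,ds,
$$
a positive multiple of the Kummer function $\Phi(a,a+n,z)$. Clearly $u_a'=u_{a+1}$, and $0<u_a'<u_a$ on $\mathbb R$. Integrating $\frac{d}{ds}\left[s^a(1-s)^ne^{sz}\right]$ over $[0,1]$ gives Kummer's equation
$$
zu_a''+(a+n-z)u_a'=a\,u_a. \tag{2}
$$

Write $u=u_m$. For $A\in\mathbb R$, the Kummer-type function of [6, Theorem 10] is
$$
F(z)=u(z)-Au'(z)=\frac1{(m-1)!}\int_0^1s^{m-1}(1-s)^{n-1}(1-As)e^{sz}\,ds. \tag{3}
$$
Repeated integration by parts gives, as $|z|\to\infty$,
$$
F(z)=\frac{1+O(1/z)}{(-z)^{m}}+\frac{(n-1)!}{(m-1)!}\,\frac{1-A+O(1/z)}{z^{n}}\,e^z. \tag{4}
$$

### B. Problem Formulation

Set
$$
d(z)=(1-A)z+A(b-mA),\qquad q(z)=\frac{1-A}{d(z)}.
$$
The polynomial $d$ is never identically zero, since $d=n$ when $A=1$. Define
$$
Q=-1+\frac{b+1}{z}-q,\qquad R=-\frac{m(1+Aq)}{z},\qquad G=R-\frac{Q^2}{4}-\frac{Q'}{2}. \tag{5}
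$$
The condition from which dominance is to be deduced is the following.

> **(H)** For every root $z\in\mathbb C_-$ of $F$ and every $t\in(0,1)$, one has $\Re[zG(tz)]\ge0$.

In particular, (H) requires $G(tz)$ to be defined. The proof in [6] needs this too, because it integrates $|W|^2G$ along the segment from $0$ to $z$.

The functions (5) are those of [6, (17), (18), (21)]. Indeed, with $\kappa=(n-1)!/(b-1)!$, the parameters of [6, Theorem 10] turn the polynomials $D$ and $N$ of that paper into
$$
D=-n\kappa^2d,\qquad N=-mn\kappa^2\bigl(d+A(1-A)\bigr).
$$
There is one misprint: [6, (18)] reads $R=-N/D$ instead of $R=-N/(zD)$. Remark 6 shows that the theorem is false without this correction, and also false if poles of $G$ are disregarded in (H).

## III. Main Results

### A. Roots of Kummer-Type Functions in the Left Half-Plane

**Lemma 1.** *Let $1\le a\le n$ and $v=u_a$. If $\Re z<0<\Im z$, then*
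$$
\Im\Bigl[z\bigl(2v'(z)-v(z)\bigr)\overline{v(z)}\Bigr]<0. \tag{6}
$$

*Proof.* By (2), the function $\varphi(t)=e^{-tz/2}v(tz)$ satisfies
$$
t\varphi''+(a+n)\varphi'=\Bigl(\frac{tz^2}{4}-\frac{(n-a)z}{2}\Bigr)\varphi.
$$
Hence, on $[0,1]$,
$$
\frac{d}{dt}\,\Im\bigl[2t^{a+n}\varphi'\overline{\varphi}\bigr]=t^{a+n-1}|\varphi|^2\,\bigl(t\,\Re z-(n-a)\bigr)\,\Im z\le0.
$$
The inequality is strict for small $t>0$, since $\varphi(0)>0$. Therefore $\Im[2\varphi'(1)\overline{\varphi(1)}]<0$, which is (6) multiplied by $e^{-\Re z}$. ∎

**Proposition 2.** *If $m<n$, or if $m=n$ and $0\le A\le2$, then every root of $F$ in $\mathbb C_-$ is real.*

*Proof.* Otherwise, by conjugation, $u(z)=Au'(z)$ for some $z$ with $\Re z<0<\Im z$.

If $m<n$, take $v=u'=u_{m+1}$. At the point $z$, equation (2) for $u$ reads $zv'+(b-z)v=mAv$, that is,
$$
z(2v'-v)=(z+2mA-2b)\,v.
$$
The left-hand side of (6) is thus $|v(z)|^2\,\Im z\ge0$, a contradiction.

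If $m=n$ and $0\le A\le 2$, take $v=u$. The left-hand side of (6) is $A(2-A)|u'(z)|^2\,\Im z\ge0$, again a contradiction. ∎

**Lemma 3.** *If $x<0$ is a root of $F$, then $A>1$ and $d(tx)=0$ for some $t\in(0,1)$.*

*Proof.* We have $A=u(x)/u'(x)>1$. By (2),
$$
zF'+mAF=(z-mA^2)u'+A(mu-zu'')=d(z)\,u'.
$$
The function $t\mapsto t^{mA}F(tx)$ therefore has derivative $t^{mA-1}d(tx)u'(tx)$. It vanishes at $t=0$ and $t=1$, and $u'(tx)>0$, so Rolle's theorem gives the claim. ∎

### B. Factorization at a Root of Multiplicity $n+m$

The link between $\Delta$ and $F$ is [6, Theorem 9]. The dominance theorem takes this factorization as its starting point. For completeness, we derive it by the usual Laplace-transform computation of Padé remainders.

**Theorem 4** ([6, Theorem 9]). *A real number $\lambda_0$ is a root of (1) of multiplicity at least $n+m$ if and only if, for some $A\in\mathbb R$,*
$$
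\Delta(\lambda)=\tau^m(\lambda-\lambda_0)^{n+m}F\bigl(-\tau(\lambda-\lambda_0)\bigr). \tag{7}
$$
*In that case, moreover,*
$$
A=1-n-\frac{\tau(n\lambda_0+a_{n-1})}{m}. \tag{8}
$$

*Proof.* Sufficiency is clear. For necessity, write
$$
\tilde\Delta(\zeta)=\tau^n\Delta(\lambda_0+\zeta/\tau)=P_0(\zeta)+P_1(\zeta)e^{-\zeta},
$$
where $P_0=\zeta^n+\tau(n\lambda_0+a_{n-1})\zeta^{n-1}+\cdots$ and $\deg P_1\le m$. For $\Re\zeta>0$ we have $\int_\sigma^\infty(s-\sigma)^ke^{-s\zeta}ds=k!\,e^{-\sigma\zeta}\zeta^{-k-1}$. Hence
$$
\frac{\tilde\Delta(\zeta)}{\zeta^b}=\int_0^\infty p_0e^{-s\zeta}ds-\int_1^\infty p_1e^{-s\zeta}ds=\int_0^1p_1e^{-s\zeta}ds+\int_0^\infty(p_0-p_1)e^{-s\zeta}ds.
$$
Here $p_0,p_1$ are real polynomials of degree less than $b$, the factor $(1-s)^{n-1}$ divides $p_1$, and
$$
p_0(s)=\frac{s^{m-1}}{(m-1)!}+\tau(n\lambda_0+a_{n-1})\frac{s^m}{m!}+\text{higher powers}.
$$
The integral over $[0,1]$ is entire in $\zeta$. The last integral is a polynomial in $1/\zeta$, with a pole at $0$ unless $p_0=p_1$. Multiplicity at least $b$ thus forces $p_0=p_1$. This polynomial must then be $s^{m-1}(1-s)^{n-1}(1-As)/(m-1)!$ for some real $A$, which gives (7). Comparing the coefficients of $s^m$ gives (8). ∎

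### C. MID Validity under Condition (H)

**Theorem 5** ([6, Theorem 10], with $R$ as in (5)). *Let $1\le m\le n$, $\tau>0$ and $\lambda_0,A\in\mathbb R$, and let $\Delta$ be given by (7). If (H) holds, then $\lambda_0$ is a dominant root of $\Delta$.*

*Proof.* Suppose that $\lambda_0$ is not dominant, so that $F$ has a root in $\mathbb C_-$. We show that (H) fails.

*Case 1: $m<n$, or $m=n$ and $0\le A\le2$.* By Proposition 2, the root is a real number $x<0$. By Lemma 3, $d$ vanishes at $z_0=tx$ for some $t\in(0,1)$. Then $q=1/(z-z_0)$, and (5) gives $G(z)\sim-\frac34(z-z_0)^{-2}$ near $z_0$. Thus $tx$ is a pole of $G$, and (H) fails.

*Case 2: $m=n$ and $c=1-A$ satisfies $|c|>1$.* By (4), as the integer $j$ tends to $+\infty$,
$$
(z+2\pi ij)^nF(z+2\pi ij)\longrightarrow(-1)^n+ce^z
$$
locally uniformly. The limit has a zero $\zeta$ with $\Re\zeta=-\ln|c|<0$. By Hurwitz's theorem, $F$ has roots $z_j=\zeta+2\pi ij+o(1)$, which lie in $\mathbb C_-$ for large $j$.

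Since $q(0)=c/\bigl(n(1-c^2)\bigr)$, expanding (5) at the origin gives $zG(z)=\frac{1-b^2}{4z}+r+O(z)$, where
$$
r=-n\bigl(1+Aq(0)\bigr)+\frac{2n+1}{2}\bigl(1+q(0)\bigr)=\frac{nc^2+c+n}{2n(1-c^2)}<0.
$$
We may therefore fix a small $\omega>0$ with $\Re[i\omega G(i\omega)]<0$. For $t_j=\omega/|z_j|$ we have $t_j\to0$ and $t_jz_j\to i\omega$. Hence $\Re[z_jG(t_jz_j)]<0$ for large $j$, and (H) fails. ∎

The next two remarks concern the statement of the theorem and are not used in its proof.

**Remark 6.** Both conventions of Section II-B are necessary.

(a) *The misprint.* Equation (2) for $u$ and $u'$ gives
$$
zF''+(b+1-z)F'-mF=(1-A)u'=q\,(zF'+mAF).
$$
So the equation $F''+QF'+RF=0$ asserted in [6, Lemma 7] holds with $R$ as in (5). Case 1 is valid for the printed $R$ as well, but the printed statement fails in the neutral case. For $m=n=1$ and $A=-1$, the printed $R$ leads to
$$
4zG(z)=-5z-\frac3z+8+6q-\frac92q^2,\qquad q=\frac1{z-3/2}.
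$$
On $\mathbb C_-$ we have $|q|<2/3$, so this expression has positive real part and (H) would hold. Yet Case 2 shows that $F$ has roots in $\mathbb C_-$.

(b) *The poles.* For $m=1$, $n=2$ and $A=4$, formula (5) gives
$$
-4G(z)=(1+q)^2+2\Bigl(q+\frac2z\Bigr)^2-\frac4z,\qquad q=\frac1{z+4/3}.
$$
Thus $G<0$ on the negative real axis away from its pole. By Proposition 2, the inequality in (H) holds wherever it makes sense. Yet $\lambda_0$ is not dominant, by Theorem 8 below.

**Remark 7.** Equations with $m>n$ are neither retarded nor neutral, but Theorem 5 holds for them too. If $A\ne1$, the quasipolynomial $z^bF(z)$ has two nonzero polynomial coefficients, and hence infinitely many roots [1]. By (4), the large ones satisfy $\Re z=-(m-n)\ln|z|+O(1)$. So there are roots $z_j\in\mathbb C_-$ with $|z_j|\to\infty$ and $z_j/|z_j|\to i$. At infinity, $zG(z)=-z/4+(n-m)/2+O(1/z)$, so the end of Case 2 applies with a large $\omega$. The case $A=1$ reduces to those already treated, because $(m,n,A)=(m,n,1)$ and $(m,n+1,0)$ define the same $F$ and $G$.

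### D. Necessary and Sufficient Conditions for Dominance

The preceding arguments also determine exactly when $\lambda_0$ is dominant, with no reference to $G$.

**Theorem 8.** *Let $1\le m\le n$, let $\lambda_0$ be a real root of (1) of multiplicity at least $n+m$, and let $A$ be given by (8).*

1. *If $m<n$, then $\lambda_0$ is dominant if and only if $A\le(n+m)/m$, that is,*
$$
\lambda_0\ge-\frac{a_{n-1}}{n}-\frac{m+1}{\tau}.
$$
2. *If $m=n$, then $\lambda_0$ is dominant if and only if $0\le A\le2$, that is,*
$$
-\frac{a_{n-1}}{n}-\frac{n+1}{\tau}\le\lambda_0\le-\frac{a_{n-1}}{n}-\frac{n-1}{\tau}.
$$

*Proof.* Assume the stated condition on $A$. In both cases it implies $A\le b/m$. A root of $F$ in $\mathbb C_-$ would be real, by Proposition 2. Lemma 3 would then give $A>1$ and a point $z_0<0$ with $A(b-mA)=(A-1)z_0<0$, a contradiction. So $\lambda_0$ is dominant, by (7).

Conversely, (2) gives $bu'(0)=mu(0)$, so $F(0)=u(0)(1-mA/b)$. If $A>b/m$, then $F(0)<0$, while (4) shows that $F(x)>0$ for large negative $x$. Hence $F$ has a negative root. If $m=n$ and $A<0$, roots in $\mathbb C_-$ were found in Case 2 above. Finally, (8) converts the conditions on $A$ into those on $\lambda_0$. ∎

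The maximal multiplicity $n+m+1$ corresponds to $F(0)=0$, that is, to $A=b/m$. For $m\ge1$, the dominance of such a root [3], [4] is therefore an endpoint case of Theorem 8.

## IV. An Illustrative Example: Pendulum Stabilization

As in [6, Section IV], take a pendulum of length $L$ under gravity $g$, with delayed proportional-derivative feedback:
$$
\ddot\theta(t)+\frac gL\sin\theta(t)=-k_p\theta(t-\tau)-k_d\dot\theta(t-\tau).
$$
Its linearization has characteristic function $\Delta(\lambda)=\lambda^2+g/L+(k_d\lambda+k_p)e^{-\lambda\tau}$. Put $h(\lambda)=(\lambda^2+g/L)e^{\lambda\tau}$.

**Proposition 9.** *Let $0<\tau<\sqrt{2L/g}$, and let $\lambda_0$ be one of the two numbers*
$$
\lambda_\pm=\frac{-2\pm\sqrt{2-g\tau^2/L}}{\tau}.
$$
*The gains $k_d=-h'(\lambda_0)$ and $k_p=\lambda_0h'(\lambda_0)-h(\lambda_0)$ make $\lambda_0$ a triple root of $\Delta$. This root is dominant if $\lambda_0=\lambda_+$, and is not dominant if $\lambda_0=\lambda_-$.*

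*Proof.* We have $e^{\lambda\tau}\Delta(\lambda)=h(\lambda)+k_d\lambda+k_p$, and $\lambda_\pm$ are simple zeros of $h''$. This gives the first assertion. With $n=2$, $m=1$ and $a_1=0$, the condition of Theorem 8 reads $\tau\lambda_0\ge-2$. ∎

Since $\lambda_+<0$, the first choice locally exponentially stabilizes the pendulum. This recovers [6, Proposition 11] without frequency bounds and without its restriction $\tau\lambda_0\ge-1$. For an earlier treatment of second-order equations, see [5].

## V. Conclusion

For $1\le m\le n$, the dominance of a real root of multiplicity at least $n+m$ can be decided from Kummer's equation itself, once the remaining roots are described by a boundary condition. This gives a short proof of the main theorem of [6], with its misprint corrected, and an explicit criterion involving only $n$, $m$, $\lambda_0$, $\tau$ and $a_{n-1}$. Multiplicities below $n+m$ are not addressed here.
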